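\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Expect}{\operatorname{\mathbb{E}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}

\title{A Packing Proof of the Uniform Correctness Guarantee\\ for Nearest Neighbor Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearest neighbor classifier is reliable wherever the training data are dense enough for the local margin. Yu, Zeng, Zhang, Lin and Jin state a finite-sample form of this principle that holds for every training distribution and at all query points simultaneously. The known route to such a guarantee passes through the relative deviation inequality of Vapnik and Chervonenkis. We give a short, self-contained proof that replaces this inequality by a double count: the centers of the balls of a given radius and large mass always admit a small net. The only probabilistic tools are the Chernoff and Hoeffding bounds for a single sum. We also show that a clash between two constants makes the printed statement false. We prove it with an absolute constant in the affected place and with the margin threshold exactly as printed.
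\end{abstract}

\section{Introduction}

Active learning spends its labels near the decision boundary. To explain why this helps, Yu \textit{et al.} \cite{yu} study the region on which a trained classifier agrees with the Bayes classifier. Their main result, Theorem~3.1, concerns the $k$-nearest neighbor ($k$-NN) rule. With high probability, the rule is correct at every point whose margin exceeds a noise term plus a bias term, and the bias term depends on the radius needed to capture slightly more than $k/n$ of the training distribution. They deduce this from a uniform regression bound, for which they refer to an appendix that the arXiv version does not contain.

The hard part of such a bound is to show that the $k$ nearest neighbors are close to \emph{every} query point, with no assumption on the training distribution. The usual solution compares empirical and true mass over all Euclidean balls, which requires a ghost sample and a symmetrization adapted to sets of small probability. We show that this comparison is unnecessary. The bias needs to be known only to within $1/(6k)$, so $12k$ radii suffice. At each radius, a double count produces a small deterministic family of balls, and it is enough to check those. This proves both the regression bound and the classification theorem.

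One correction is needed. In \cite{yu} the symbol $C_0$ denotes the noise term, and it also appears as the multiplier in the extra mass $\delta_p$. If the two are taken to be the same number, the theorem is false. We read the second as an absolute constant, as it is in the related results \cite{cd10,cdkl,wjc}, and prove the theorem with the value $8$. The separate statements in \cite{yu} on kernel estimators are not treated here.

Section~\ref{sec:related} fixes notation and reviews earlier proofs. Section~\ref{sec:analysis} contains the theorem and its entire proof. Section~\ref{sec:constant} gives the counterexample to the printed constant, and Section~\ref{sec:conclusion} concludes.

\section{Background and Related Work}\label{sec:related}

\subsection{The classifier}

Let $(\bx_i,y_i)_{i=1}^n$ be i.i.d., where $\bx_i$ has an arbitrary Borel law $\mu$ on $\reals^d$, $y_i\in[0,1]$, and $\Expect(y_i\mid\bx_i)=\eta(\bx_i)$ for a function $\eta:\reals^d\to[0,1]$. Binary classification is the case $y_i\in\{0,1\}$, with Bayes classifier $g=I(\eta>1/2)$. For $1\le k\le n$, let $N(\bx)$ be the set of indices of the $k$ sample points nearest to $\bx$, with distance ties broken by index. Define
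\[
\hat\eta(\bx)=\frac1k\sum_{i\in N(\bx)}y_i,\qquad \hat g_{knn}(\bx)=I\Big(\hat\eta(\bx)>\frac12\Big).
\]
We write $B(\bx,s)$ for the closed Euclidean ball and
\[
r_p(\bx)=\inf\{s\ge0:\mu(B(\bx,s))\ge p\}
\]
for the probability radius \cite{cd14}, which is infinite when $p>1$.

\subsection{Uniform guarantees for nearest neighbors}

Uniform consistency of $k$-NN regression is treated by Biau and Devroye \cite{bd}. Finite-sample uniform bounds are proved by Xue and Kpotufe \cite{xk} and by Jiang \cite{jiang}, and a uniform classification guarantee in terms of $r_p$ is proved by Wang, Jha and Chaudhuri \cite{wjc}. The regression proofs split the error into noise and bias. They bound the noise by counting the possible neighbor sets and applying Hoeffding's inequality to each. We keep this step, and Lemma~\ref{lem:noise} is not new.

For the bias, these works use the fact that every ball of mass somewhat larger than $k/n$ contains $k$ sample points; see Chaudhuri and Dasgupta \cite{cd10} and also \cite{cdkl}. This fact rests on the relative deviation inequality of Vapnik and Chervonenkis, in the form proved by Anthony and Shawe-Taylor \cite{ast}. Portier \cite{portier} has recently given an elementary proof of that inequality, which uses a convexity lemma, a ghost sample, random swaps, and a separate argument for sets that contain no sample point. Our proof uses neither the inequality nor any of these steps.

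\subsection{Nets}

Applying a Chernoff bound at each point of a net is a familiar device. Singh and Khim \cite[Appendix~C]{sk} use it for $k$-NN regression, and Huang, Jiradilok and Mossel \cite[Appendix~D]{hjm} use it in metric measure spaces. These arguments cover the whole space and assume a lower bound on the mass of small balls, which is not available here. The closest geometric antecedent is due to Har-Peled and Kumar \cite{hk}, who approximate the $k$-th neighbor distance of a fixed $n$-point set within a factor $1+\varepsilon$ using a structure of size roughly $n/k$. Our contribution is to take nets only of the centers of heavy balls, at radii equally spaced in bias, and to show that this gives the distribution-free theorem with no loss in the Hölder constant or the noise term.

\section{Model Analysis}\label{sec:analysis}

The compact support and smooth decision boundary assumed in \cite{yu} will not be needed. We use two textbook inequalities \cite{hoeffding,hr}.
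\begin{itemize}
\item (Chernoff) If $W$ is binomial with mean at least $\lambda>0$, then $\Pr(W<\lambda-\sqrt{2\lambda T})\le e^{-T}$ for every $T>0$.
\item (Hoeffding) The average of $k$ independent $[0,1]$-valued variables differs from its mean by $t>0$ or more with probability at most $2e^{-2kt^2}$.
\end{itemize}

\subsection{The guarantee for $k$-nearest neighbors}

\begin{thm}\label{thm:knn}
Let $L,\alpha>0$ and suppose that $|\eta(\bx)-\eta(\bx')|\le L\|\bx-\bx'\|^\alpha$ for all $\bx,\bx'\in\reals^d$. For $0<\delta<1$, put
\[
A=d\log n+\log\frac1\delta,\qquad
\delta_p=\frac8n\big(A+\sqrt{kA}\big),\qquad
C_0=\sqrt{\frac1{2k}\log\frac{4(n^{d+1}+1)}{\delta}},
\]
and $p=k/n+\delta_p$. With probability at least $1-2\delta$,
\begin{equation}\label{eq:regression}
|\hat\eta(\bx)-\eta(\bx)|<L\,r_p(\bx)^\alpha+C_0\qquad\text{for all }\bx\in\reals^d .
\end{equation}
On this event, $\hat g_{knn}=g$ throughout the set
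\begin{equation}\label{eq:set}
\Big\{\bx:\ \Big|\eta(\bx)-\frac12\Big|-L\,r_p(\bx)^\alpha>C_0\Big\}.
\end{equation}
\end{thm}

The threshold $C_0$, the coefficient $L$ and the confidence $1-2\delta$ are those of \cite{yu}, and \eqref{eq:regression} is the estimate quoted there. Since $r_p$ increases with $p$, the theorem also holds with any larger constant in place of $8$. The proof uses one lemma for the bias and one for the noise.

\subsection{Heavy balls of one radius}

\begin{lem}\label{lem:balls}
Fix $s,T>0$, $0<p\le1$ and $j\ge1$. Except with probability at most $(2j+1)^dp^{-1}e^{-T}$, the following holds for all $\bx$: if $\mu(B(\bx,s))\ge p$, then $B(\bx,s+s/j)$ contains at least $np-\sqrt{2npT}$ sample points.
\end{lem}

\begin{proof}
Let $H=\{\bx:\mu(B(\bx,s))\ge p\}$, and let $Z\subseteq H$ be a finite set whose points are more than $s/j$ apart. The balls of radius $s/(2j)$ around these points are disjoint. Comparing volumes, any ball $B(\bu,s)$ therefore contains at most $(2j+1)^d$ points of $Z$. Hence
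\[
p\,|Z|\le\sum_{\bz\in Z}\mu(B(\bz,s))=\int|Z\cap B(\bu,s)|\,d\mu(\bu)\le(2j+1)^d .
\]
So we may fix such a set $Z$ of largest cardinality; it does not depend on the sample. Every $\bx\in H$ is within $s/j$ of some $\bz\in Z$, and then $B(\bx,s+s/j)\supseteq B(\bz,s)$. Apply Chernoff's bound to each of the at most $(2j+1)^d/p$ balls $B(\bz,s)$.
\end{proof}

\subsection{Label noise}

\begin{lem}\label{lem:noise}
Fix $t>0$. Except with probability at most $2(n^{d+1}+1)e^{-2kt^2}$,
\[
\Big|\hat\eta(\bx)-\frac1k\sum_{i\in N(\bx)}\eta(\bx_i)\Big|<t\qquad\text{for all }\bx\in\reals^d.
\]
\end{lem}

\begin{proof}
Condition on $\bx_1,\dots,\bx_n$. The labels remain independent, so by Hoeffding's bound it suffices to show that $N(\cdot)$ takes at most $n^{d+1}+1$ values.

For each value $S$, pick $\bx_S$ with $N(\bx_S)=S$. Choose $\theta>0$ so small that, for each of these finitely many $S$, the numbers $\|\bx_i-\bx_S\|^2+i\theta$ are distinct and the $k$ smallest have their indices in $S$. Consider the $n$ affine functions
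\[
h_i(\bx,w)=\|\bx_i\|^2-2\langle\bx_i,\bx\rangle+i\theta-w\qquad\text{on }\reals^{d+1}.
\]
For a suitable $w_S$, the value $h_i(\bx_S,w_S)$ is negative for $i\in S$ and positive for $i\notin S$. Thus different sets $S$ give different regions of the complement of the hyperplanes $\{h_i=0\}$.

Let $c(n,D)$ be the largest number of regions formed by $n$ hyperplanes in $\reals^D$. The last hyperplane adds one region for each piece into which the others cut it, so $c(n,D)\le c(n-1,D)+c(n-1,D-1)$. With $c(0,D)=c(n,0)=1$, induction gives Schl\"afli's bound $c(n,D)\le\sum_{i=0}^D\binom ni\le n^D+1$. Take $D=d+1$.
\end{proof}

\subsection{Combining the radii}

\begin{proof}[Proof of Theorem~\ref{thm:knn}]
On the set \eqref{eq:set}, inequality \eqref{eq:regression} gives $|\hat\eta-\eta|<|\eta-1/2|$, so $\hat\eta$ and $\eta$ lie on the same side of $1/2$. It remains to prove \eqref{eq:regression}. Since $|\hat\eta-\eta|\le1$, we may assume that $C_0\le1$ and $p\le1$, and consider only points with $L\,r_p(\bx)^\alpha<1$. From $p\le1$ we get $n\ge k+8A>\max(1,8\log n)$, which forces $n\ge25$.

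\emph{Noise.} Define $t>0$ by $t^2=C_0^2-(\log2)/(2k)$. The exceptional probability in Lemma~\ref{lem:noise} is then $\delta$, and
\begin{equation}\label{eq:slack}
C_0-t=\frac{\log 2}{2k(C_0+t)}\ge\frac{\log2}{4k}>\frac1{6k}.
\end{equation}
If $\alpha>1$, then $\eta$ is constant and we are done. So let $\alpha\le1$.

\emph{Bias.} Put $m=12k$ and define radii $s_j$ by $Ls_j^\alpha=j/m$. Then
\[
s_{j+1}=(1+1/j)^{1/\alpha}s_j\ge s_j+s_j/j .
\]
Apply Lemma~\ref{lem:balls} with $s=s_j$ and $T=4A$, for $j=1,\dots,m$. As $p\ge k/n$ and $n\ge25$, the total exceptional probability is at most
\[
12n(24k+1)^de^{-4A}\le n^{2+2d}e^{-4A}\le\delta^4\le\delta .
\]
The number $v=np-k=8A+8\sqrt{kA}$ satisfies $v^2\ge8Av+8Ak=2npT$, so $np-\sqrt{2npT}\ge k$.

Now work outside the exceptional events. Given $\bx$, let $j$ be the least integer exceeding $mL\,r_p(\bx)^\alpha$. Then $1\le j\le m$ and $s_j>r_p(\bx)$, so $\mu(B(\bx,s_j))\ge p$. Hence $B(\bx,s_{j+1})$ contains at least $k$ sample points, and every $i\in N(\bx)$ satisfies
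\begin{equation}\label{eq:bias}
|\eta(\bx_i)-\eta(\bx)|\le Ls_{j+1}^\alpha=\frac{j+1}m\le L\,r_p(\bx)^\alpha+\frac1{6k}.
\end{equation}
Average over $i\in N(\bx)$, add the noise bound $t$, and use \eqref{eq:slack}. This gives \eqref{eq:regression}.
\end{proof}

\section{The Constant in $\delta_p$}\label{sec:constant}

This section explains the correction and is not used in the proof above. The formula printed in \cite{yu} is $\delta_p=\frac{C_0}n(A+\sqrt{kA})$. When $C_0$ is small, this extra mass does not cover the fluctuation in the number of sample points in a ball.

\begin{prop}
If $8$ is replaced by $C_0$ in the definition of $\delta_p$, the classification claim of Theorem~\ref{thm:knn} is false. This is so even for $d=1$, with $\eta$ Lipschitz, $\mu$ having a compactly supported density, and a one-point decision boundary.
\end{prop}

\begin{proof}
Let $k\to\infty$ through even integers, and take $n=k^2$ and $\delta=4(n^2+1)e^{-k/8}$. Then $C_0=1/4$ and $A=k/8+O(\log k)$, so the printed formula gives
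\[
np=(c+o(1))k,\qquad c=1+\frac1{32}+\frac1{8\sqrt2}.
\]
Let $\eta$ equal $4/5$ on $(-\infty,0]$, vanish on $[1,\infty)$, and be linear in between, so that $\alpha=1$ and $L=4/5$. Let $\mu$ put mass $p$ uniformly on $[-0.01,0]$ and mass $1-p$ uniformly on $[1,2]$. Then $r_p(0)=0.01$, and the origin lies in \eqref{eq:set} because $0.3-0.008>1/4$.

The total number $W$ of labels equal to $1$ is binomial with parameters $n$ and $q=4p/5$. Here $nq=(\lambda+o(1))k$, where $\lambda=4c/5=0.8957\ldots$. If $W=k/2$, then $\hat\eta(0)\le1/2$ and the origin is misclassified. Since $k^2/n$, $nq^2$ and $kq$ are bounded, Stirling's formula gives
\[
\log\Pr(W=k/2)=\frac k2\log\frac{2e\,nq}{k}-nq+O(\log k)=-(\gamma+o(1))k,
\]
where $\gamma=\lambda-\frac12-\frac12\log(2\lambda)=0.104\ldots<1/8$. But $\log(2\delta)=-(1/8+o(1))k$, so the failure probability exceeds $2\delta$ for large $k$.
\end{proof}

One may instead keep the printed $\delta_p$, or even take $\delta_p=0$, and enlarge the threshold.

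\begin{prop}
Theorem~\ref{thm:knn} holds with $p=k/n$ if $C_0$ is replaced by $5C_0$ in \eqref{eq:regression} and \eqref{eq:set}.
\end{prop}

\begin{proof}
We may assume $5C_0\le1$, which gives $n\ge k\ge\frac{25}2\log8>25$. Repeat the proof of Theorem~\ref{thm:knn} with $p=k/n$. Since $A\le2kC_0^2$, the ball $B(\bx,s_{j+1})$ now contains at least $k-\sqrt{8kA}\ge(1-4C_0)k$ sample points. So \eqref{eq:bias} holds for all but at most $4C_0k$ of the neighbors. Each remaining neighbor has $|\eta(\bx_i)-\eta(\bx)|\le1$, so together they add at most $4C_0$ to the average.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The correctness guarantee of Yu \textit{et al.} for the $k$-NN classifier, with an absolute constant in $\delta_p$, follows from a volume comparison, a count of hyperplane regions, and two scalar tail bounds. The argument does not recover the Vapnik--Chervonenkis comparison of masses over all balls, and it does not need to. Each ball may be enlarged to the next of $12k$ radii, and the room already present in the stated noise term pays for the enlargement.

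\begin{thebibliography}{99}

\bibitem{ast} M.~Anthony and J.~Shawe-Taylor. A result of Vapnik with applications. \emph{Discrete Applied Mathematics}, 47:207--217, 1993.

\bibitem{bd} G.~Biau and L.~Devroye. \emph{Lectures on the Nearest Neighbor Method}. Springer, 2015.

\bibitem{cd10} K.~Chaudhuri and S.~Dasgupta. Rates of convergence for the cluster tree. In \emph{Advances in Neural Information Processing Systems}, pages 343--351, 2010.

\bibitem{cd14} K.~Chaudhuri and S.~Dasgupta. Rates of convergence for nearest neighbor classification. In \emph{Advances in Neural Information Processing Systems}, 2014. arXiv:1407.0067.

\bibitem{cdkl} K.~Chaudhuri, S.~Dasgupta, S.~Kpotufe, and U.~von Luxburg. Consistent procedures for cluster tree estimation and pruning. arXiv:1406.1546, 2014.

\bibitem{hr} T.~Hagerup and C.~R\"ub. A guided tour of Chernoff bounds. \emph{Information Processing Letters}, 33:305--308, 1990.

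\bibitem{hk} S.~Har-Peled and N.~Kumar. Down the rabbit hole: Robust proximity search and density estimation in sublinear space. arXiv:1111.2942, 2011.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{hjm} H.~Huang, P.~Jiradilok, and E.~Mossel. Denoising distances in metric measure spaces. arXiv:2606.18301, 2026.

\bibitem{jiang} H.~Jiang. Non-asymptotic uniform rates of consistency for $k$-NN regression. In \emph{AAAI}, 2019. arXiv:1707.06261.

\bibitem{portier} F.~Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

\bibitem{sk} S.~Singh and J.~Khim. Optimal binary classification beyond accuracy. arXiv:2107.01777, 2021.

\bibitem{wjc} Y.~Wang, S.~Jha, and K.~Chaudhuri. Analyzing the robustness of nearest neighbors to adversarial examples. In \emph{ICML}, 2018. arXiv:1706.03922.

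\bibitem{xk} L.~Xue and S.~Kpotufe. Achieving the time of $1$-NN, but the accuracy of $k$-NN. In \emph{AISTATS}, 2018. arXiv:1712.02369.

\bibitem{yu} H.~Yu, S.~Zeng, T.~Zhang, I.-C.~Lin, and Y.~Jin. Exploring adversarial examples for efficient active learning in machine learning classifiers. arXiv:2109.10770, 2021.

\end{thebibliography}

\end{document}
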